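# Meta-Gradients without a Convex Inner Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit MAML reads the meta-gradient off the solution of a proximally regularized inner problem, and therefore works with any inner solver. Its guarantees assume that this problem is strongly convex. We ask what a meta-gradient costs when the problem is not convex and the solver returns a global minimizer. The solution then jumps between basins, and exact implicit gradients can drive the meta-objective to $+\infty$. Gaussian smoothing restores a gradient, but the standard estimator for it pays a factor of the parameter dimension.

We show that the proximal form of the inner problem lets us avoid this factor. Our estimator bisects a random arc of meta-parameters, uses no derivative of the training loss, and stores a constant number of vectors. It reaches accuracy $\epsilon$ with $\tilde O((1+\nu^2)/\epsilon^2)$ inner solves, where $\nu$ measures the freedom of the adaptation step. The parameter dimension otherwise enters only through logarithms, and the cost of $N$ convex basins grows as $\log N$. We also prove a lower bound of $\Omega(\nu^2/\epsilon^2)$ solves, even for smooth losses and a known test loss.

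## 1 Introduction

Optimization-based meta-learning adapts shared meta-parameters to each task by solving a small training problem. In the implicit MAML (iMAML) algorithm of Rajeswaran et al. [16], this problem is the training loss plus a squared distance to the meta-parameters. The meta-gradient is computed from the solution alone, so the inner solver can be a black box. The authors mention sample-based methods and commercial solvers as possibilities.

Such solvers are most useful on nonconvex problems, which the analysis of iMAML excludes. There, a small change in the meta-parameters can move the global minimizer to another basin. The implicit gradient describes motion within a basin and ignores these switches. One can instead smooth the objective and use evolution strategies [13, 18], but then the number of inner solves is proportional to the number of parameters. Can we account for the switches at a lower cost?

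Our main contribution is an algorithm that does so, with a matching lower bound. It rests on a property of the iMAML inner problem: for every training loss, the solution map is the gradient of a convex function. Its derivative is therefore symmetric and positive semidefinite, even across jumps. Symmetry expresses the meta-gradient as a line integral along a random curve of inner solutions. Positivity lets us find the parts of this curve that matter by bisection.

The method has three useful properties. First, the training loss may be nonconvex, discontinuous, or restricted to a discrete set. Second, the cost depends on an *adaptation dimension* $\nu$, which can stay bounded as the number of parameters grows. Third, the dependence on $\nu$ and on the accuracy is optimal up to logarithms. To our knowledge, it is the first gradient estimator for this problem with such a finite-sample guarantee for nonlinear test losses.

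## 2 Problem Formulation and Notations

### 2.1 The Proximal Inner Problem

We consider one task, with training loss $\hat{\mathcal L}:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and test loss $\mathcal L:\mathbb R^d\to\mathbb R$. Following [16], define

$$
\mathcal Alg^\star(\theta)\in\arg\min_\phi\ \hat{\mathcal L}(\phi)+\frac\lambda2\|\phi-\theta\|^2,\qquad F(\theta)=\mathcal L(\mathcal Alg^\star(\theta)).
$$

We assume that the minimum is finite and attained for every $\theta$. Then

$$
\Psi(\theta)=\max_\phi\ \langle\theta,\phi\rangle-\tfrac12\|\phi\|^2-\hat{\mathcal L}(\phi)/\lambda
$$

is finite and convex, and $\mathcal Alg^\star(\theta)\in\partial\Psi(\theta)$. Hence, for almost every $\theta$, the minimizer is unique and has a Jacobian $J(\theta)\succeq0$ (Appendix A).

If $\hat{\mathcal L}$ is $C^2$, differentiating the optimality condition gives $(I+\nabla^2\hat{\mathcal L}/\lambda)J=I$. So the iMAML formula $J\nabla\mathcal L$ is the derivative of $F$ almost everywhere, with no convexity assumption.

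### 2.2 Implicit Gradients Can Point Uphill

A derivative that is correct almost everywhere is not enough for optimization.

**Proposition 1.** *Let $d=\lambda=1$, $\hat{\mathcal L}(\phi)=-\cos2\pi\phi$ and $\mathcal L(\phi)=\phi-\frac1\pi\sin2\pi\phi$. With exact solves, any initialization and any constant step size, gradient descent on implicit gradients has $F(\theta_t)\to+\infty$.*

*Proof.* Comparing a minimizer $\phi$ with the integer nearest to $\theta$ gives $\cos2\pi\phi\ge7/8$ and $|\phi-\theta|\le1/2$. Thus $|F(\theta)-\theta|<1$. The implicit gradient is $(1-2\cos2\pi\phi)/(1+4\pi^2\cos2\pi\phi)<-1/55$ at every $\theta$, so $\theta_t\to+\infty$. ∎

### 2.3 The Smoothed Objective

Since $F$ is discontinuous, we fix $\sigma>0$ and work with

$$
F_\sigma(\theta)=\mathbb E\,F(\theta+\sigma x),\qquad \nabla F_\sigma(\theta)=\sigma^{-1}\,\mathbb E\,[x\,F(\theta+\sigma x)],\qquad x\sim\mathcal N(0,I).
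$$

This is the expected test loss after adapting from a randomly perturbed meta-parameter.

We measure adaptation against a baseline Jacobian $bI$, with $b\in\{0,1\}$. The choice $b=1$ is the one made by first-order MAML, and $b=0$ suits bounded search spaces. For fixed $\theta$, write

$$
\phi(x)=\mathcal Alg^\star(\theta+\sigma x),\qquad u(x)=\phi(x)-b\,(\theta+\sigma x).
$$

A symmetric matrix $X$ has positive and negative parts $X_\pm\succeq0$, and we write $|X|=X_++X_-$.

**Assumption 1.** The test loss is $B$-Lipschitz and $L$-smooth, and there are $w\ge D>0$ and $r\ge0$ such that:

1. $\|u(x)\|\le D$ for all $x$.
2. For some set $U$ in the ball of radius $D$, we have $\langle x,u(x)\rangle\le\sup_{a\in U}\langle x,a\rangle$ for all $x$, and $\mathbb E\sup_{a\in U}\langle x,a\rangle\le w$.
3. $\operatorname{tr}(bI-J)_+\le r$ almost everywhere.

**Definition 1.** The *adaptation dimension* is $\nu=r+w/\sigma$.

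Conditions 2 and 3 only name parameters: given condition 1, they always hold with $w=D\sqrt d$ and $r=bd$. Informally, $r$ counts the directions that the training loss pins down, and the Gaussian width $w$ measures the range of moves available to the solver. Section 4 gives cases where both are small.

We let $\Gamma=\max\{2,d,L,B^{\pm1},D^{\pm1},\sigma^{\pm1},1/\epsilon\}$, where $\epsilon$ is the target accuracy. The symbol $\mathrm{poly}$ denotes $\Gamma$ to a universal power, and $\tilde O$ hides powers of $\log\Gamma$.

## 3 The Bisection Algorithm

### 3.1 Meta-Gradient Computation

Draw independent standard Gaussian vectors $x,\xi$ and rotate them:

$$
x_s=x\cos s+\xi\sin s,\qquad \xi_s=\xi\cos s-x\sin s .
$$

This process is stationary, with $\dot x_s=\xi_s$ and $\dot\xi_s=-x_s$. Write $\phi_s=\phi(x_s)$ and $u_s=u(x_s)$.

To motivate the algorithm, suppose first that $u$ is smooth. Its Jacobian $A$ is symmetric. With $v=\nabla\mathcal L(\phi(x))$, we get

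$$
\sigma\nabla F_\sigma-b\sigma\,\mathbb Ev=\mathbb E[Av]=\mathbb E\big[\langle\xi,v\rangle A\xi\big]=\mathbb E\int_0^1\langle\xi_s,\nabla\mathcal L(\phi_s)\rangle\,du_s. \tag{1}
$$

Evolution strategies correspond to the transposed product $\langle A\xi,v\rangle\,\xi$, which carries the factor $\|\xi\|\approx\sqrt d$. In (1), this factor is replaced by the scalar $\langle\xi,v\rangle$, whose variance is at most $B^2$.

Two issues remain. The curve $\phi_s$ has jumps, and most of the integral may come from a few short intervals.

**Jumps.** We replace the curve by a polygon. Let $n\ge4$ be a power of two, $h=1/n$ and $\ell=4\log n$. Let $\operatorname{clip}$ denote projection onto $[-B\sqrt{2\ell},B\sqrt{2\ell}]$. For a grid point $s\in\{0,h,\dots,1-h\}$, set

$$
Y_s=(u_{s+h}-u_s)\int_0^1\operatorname{clip}\big\langle\xi_s,\nabla\mathcal L\big((1-t)\phi_s+t\phi_{s+h}\big)\big\rangle\,dt .
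$$

**Lemma 1** (Chord formula). *Under Assumption 1,*

$$
\Big\|\,b\,\mathbb E\nabla\mathcal L(\phi_0)+\frac1\sigma\,\mathbb E\sum_sY_s-\nabla F_\sigma(\theta)\Big\|\le\mathrm{poly}\cdot n^{-1/2}.
$$

The bound is uniform over training losses, however many jumps they produce and however close together these lie.

**Finding the important chords.** Summing all $n$ chords would be too expensive. Set $W=16\sigma\nu\ell$ and

$$
C_s=\langle\xi_s,u_s\rangle+Ws,\qquad q_s=C_{s+h}-C_s .
$$

Each value $C_s$ costs one inner solve. With high probability $C$ increases along the grid, and its increments are good importance weights.

**Lemma 2** (Monotone weights). *Under Assumption 1, for each grid point $s$,*

$$
\Pr(q_s<hW/2)\le8n^{-4},\qquad \mathbb E\,\frac{\|u_{s+h}-u_s\|^2}{\max\{q_s,hW/2\}}\le2h\sigma\nu .
$$

We can therefore sample a chord with probability proportional to $q_s$ by inverting $C$.

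> **Algorithm 1: Bisection Meta-Gradient**
>
> 1. Draw $x,\xi\sim\mathcal N(0,I)$ and $\alpha,t\sim\mathrm{Unif}[0,1]$, independently.
> 2. Set $Q=C_1-C_0$ and $[s,s']=[0,1]$.
> 3. Repeat $\log_2n$ times: let $m=(s+s')/2$. If $C_m\le C_0+\alpha Q$, set $s\leftarrow m$. Otherwise set $s'\leftarrow m$.
> 4. Compute $v=\nabla\mathcal L((1-t)\phi_s+t\phi_{s'})$.
> 5. Return
> $$g=b\,\nabla\mathcal L(\phi_0)+\frac1\sigma\cdot\frac{\min\{|Q|,2W\}}{\max\{q_s,hW/2\}}\cdot\operatorname{clip}\langle\xi_s,v\rangle\cdot(u_{s'}-u_s).$$

One run uses $\log_2n+2$ inner solves and at most two test gradients. Apart from the solver, it stores a constant number of vectors.

### 3.2 Theory

Our main result bounds the bias and second moment of Algorithm 1. Proofs are in Appendix B.

**Theorem 1** (Upper bound). *Suppose Assumption 1 holds. Let $n$ be the least power of two above $\Gamma^{c_0}$, for a sufficiently large universal constant $c_0$. Then*

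$$
\|\mathbb Eg-\nabla F_\sigma(\theta)\|\le\epsilon/2,\qquad \mathbb E\|g\|^2\le V:=O\big(B^2(1+\nu^2\log^2\Gamma)\big).
$$

*Averaging independent runs gives root mean square error at most $\epsilon$ with*

$$
\tilde O\big(1+B^2(1+\nu^2)/\epsilon^2\big)
$$

*inner solves. The same conclusions hold if each solve is only within distance $n^{-7}$ of the minimizer, or within $\lambda n^{-22}$ of the optimal value.*

For the lower bound we give the algorithm more power. It knows $\mathcal L$ completely, and each *query* returns one of the following:

- a global minimizer of $\hat{\mathcal L}+\varphi$, for any continuous coercive $\varphi$ that it chooses;
- the value and all derivatives of $\hat{\mathcal L}$ at a point.

This covers inner solves with any $\theta$ and $\lambda$, solves that include the test loss, and Hessian-vector products.

**Theorem 2** (Lower bound). *There is a universal $c>0$ with the following property. Let $d\ge k\ge1/c$, $\sigma\le1/(20\sqrt k)$ and $e^{-ck}\le\sigma\epsilon\le c$. There is a family of tasks satisfying Assumption 1 with $\lambda=b=B=L=1$, $D=\sqrt2$ and $\nu\le2\sqrt k/\sigma$, such that any randomized algorithm estimating $\nabla F_\sigma(0)$ with root mean square error $\epsilon$ on every task of the family needs at least*

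$$
\frac{c\,k}{\sigma^2\epsilon^2}\ \ge\ \frac{c\,\nu^2}{4\epsilon^2}
$$

*queries. Both losses are $C^\infty$, and their derivatives of each order are bounded in operator norm independently of $k$ and $d$.*

Raising $\lambda$ to a universal constant would make these inner problems strongly convex. Averaged implicit gradients would then need only $O(1+\epsilon^{-2})$ solves.

Finally, the estimator yields stationary points for a collection of tasks.

**Corollary 1** (Stationary points). *Let $F_\sigma$ be the average smoothed objective of $M$ tasks, each satisfying Assumption 1 at every $\theta$ with the same constants. Let $\Delta=F_\sigma(\theta_0)-\inf F_\sigma<\infty$ and $L_F=L+BD/\sigma^2$. Run stochastic gradient descent with step size $\epsilon^2/(4L_FV)$, applying Algorithm 1 to one random task per step. After $T\ge16L_FV\Delta/\epsilon^4$ steps, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F_\sigma\|^2\le\epsilon^2$.*

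## 4 Examples and Discussion

We now evaluate $\nu$ in three settings.

**Smooth nonconvex losses.** Let $\hat{\mathcal L}$ be $C^2$ and take $b=1$, so that $u=-\nabla\hat{\mathcal L}(\phi)/\lambda$. If $\hat{\mathcal L}$ is $\lambda D$-Lipschitz, we can take $w=D\sqrt d$ and $r=d$. If $\|\nabla\hat{\mathcal L}\|_1\le\lambda D$, then $w=D\sqrt{2\log2d}$ suffices. A Hessian eigenvalue $\mu$ gives the eigenvalue $\mu/(\lambda+\mu)$ of $I-J$, so condition 3 holds whenever $\operatorname{tr}(\nabla^2\hat{\mathcal L})_+\le\lambda r$.

**Many convex basins.** Let $\hat{\mathcal L}=\min_{j\le N}\hat{\mathcal L}_j$, with each $\hat{\mathcal L}_j$ convex, $C^2$ and $\lambda D$-Lipschitz. Suppose that their Hessians $H$ satisfy $\operatorname{tr}H(H+\lambda I)^{-1}\le r$, and take $b=1$.

At each $x$, $u(x)$ equals the displacement $u^{(j)}(x)$ of some basin. Proximal maps of convex functions are nonexpansive, so $\langle x,u^{(j)}(x)\rangle\le\langle x,u^{(j)}(0)\rangle$. Condition 2 thus holds with $U=\{u^{(j)}(0)\}_{j\le N}$ and $w=D\sqrt{2\log2N}$. Condition 3 holds because $u$ and $u^{(j)}$ have the same derivative almost everywhere on the set where they agree.

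For example, consider a scalar linear predictor with a convex Lipschitz loss on $K$ examples, where each example uses the best of $m$ candidate feature vectors. Then $r\le K$ and $\log N=K\log m$, although the features may span $Km$ dimensions.

**Bounded search spaces.** Let $\hat{\mathcal L}$ be arbitrary on a set $\Phi$ in the ball of radius $D$, and infinite elsewhere. Take $b=r=0$ and $U=\Phi$. Then $w=O(D\sqrt{p\log(ed/p)})$ for $p$-sparse vectors, and $w=D\sqrt{2\log2N}$ for any $N$ points. The choice $\hat{\mathcal L}=-\frac\lambda2\|\phi\|^2$ on $\Phi$ makes the inner problem a linear maximization, so combinatorial optimization layers are included.

**Table 1.** Inner solves for accuracy $\epsilon$, in units of $B^2/\epsilon^2$ and up to powers of $\log\Gamma$, for $\sigma\le D$. The first row assumes $\sigma\le D/\sqrt d$.

| Inner problem | Evolution strategies | Algorithm 1 |
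|---|---|---|
| Lipschitz loss | $dD^2/\sigma^2$ | $dD^2/\sigma^2$ |
| $\ell_1$-bounded gradients | $dD^2/\sigma^2$ | $r^2+D^2/\sigma^2$ |
| $N$ convex basins | $dD^2/\sigma^2$ | $r^2+D^2\log(2N)/\sigma^2$ |
| Any loss on $p$-sparse vectors | $dD^2/\sigma^2$ | $pD^2/\sigma^2$ |
| Any loss on $N$ points | $dD^2/\sigma^2$ | $D^2\log(2N)/\sigma^2$ |

The factor $d$ for evolution strategies appears already with two equally likely solutions whose test losses differ by $BD$. In the first row it is unavoidable for every method, by Theorem 2 with $k=d$. The proof of Theorem 2 also shows that the factor $\log N$ is necessary in the third and fifth rows.

## 5 Related Work

The closest work is iMAML [16], which needs one inner solve per meta-gradient under strong convexity and remains preferable in that case. Mishchenko et al. [12] show that its objective can be nonconvex or nonsmooth even for convex losses. Later bi-level methods replace strong convexity by error bounds or Polyak–Łojasiewicz conditions [4, 8], or assume a locally Lipschitz response [7]. These conditions exclude the jumps studied here. Gaussian smoothing with function-value estimators [13] permits discontinuities, at a cost that grows with the dimension. It has been used for meta-learning [18] and for nonconvex lower levels [6].

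A second line of work differentiates through solvers by perturbing them. Domke [5] and Zucchet et al. [22] use the symmetry of second derivatives to replace implicit differentiation by a finite difference of solutions. McAllester et al. [10] show, for finite output sets, that a loss-augmented finite difference converges to the gradient of the expected loss. Their theorem is a limit statement and gives no sample complexity. Berthet et al. [2] use the fact that the mean perturbed solution is the gradient of a convex function, and estimate its Jacobian. This gives the gradient of $\mathcal L(\mathbb E\phi)$, which in general agrees with that of $\mathbb E\mathcal L(\phi)$ only for affine $\mathcal L$.

It is well known that pointwise derivatives miss a boundary term. Tibshirani [20] studies this effect in the degrees of freedom of subset selection. Lee et al. [9] sample the term when the boundaries are given explicitly, whereas ours are hidden inside the solver.

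Several of our tools are classical. Averaging along a chord across a jump is Vol'pert's chain rule [21], and the Gaussian arc is the Maurey–Pisier device [15]. Lemma 1 uses the divergence-free tensor of Reilly [17]. Monotonicity of randomly perturbed nonconvex minimizers also underlies the online learning analysis of Suggala and Netrapalli [19]. Our contributions are the estimator, the uniform rate in Lemma 1, the weights of Lemma 2, and the lower bound.

## 6 Conclusion

The proximal inner problem of iMAML remains useful without convexity, although the implicit gradient itself can fail. Its symmetry and monotonicity give smoothed meta-gradients at an optimal cost, up to logarithms, in terms of the adaptation dimension. Two questions remain open.

**Local solvers.** We count calls to a near-global solver, and each call may be computationally hard. A local method need not produce a monotone solution map, so our analysis does not apply to it.

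**Stationary points.** Theorem 2 concerns gradient estimation. We do not know whether the $\epsilon^{-4}$ rate of Corollary 1 is optimal for this problem.

## Appendix A: Preliminaries

We use the following standard facts.

**Convex functions** [1, 11]. If $\Psi$ is finite and convex, every selection of $\partial\Psi$ is differentiable almost everywhere. The distributional Hessian of $\Psi$ is a positive semidefinite matrix-valued measure. Its absolutely continuous part has this derivative as its density.

**Gaussian vectors** [3]. Let $x\sim\mathcal N(0,I)$.

- For a smooth vector field $f$ that grows at most polynomially together with its derivative, $\mathbb E\operatorname{div}f=\mathbb E\langle x,f\rangle$.
- If $H$ is $D$-Lipschitz, then $\mathbb Ee^{t(H-\mathbb EH)}\le e^{t^2D^2/2}$ for all real $t$.
- If $N$ vectors $c_j$ have pairwise distances at least 1, then $\mathbb E\max_j\langle x,c_j\rangle$ is at least a universal constant times $\sqrt{\log N}$ (Sudakov).

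**Information** [14]. If $a$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb E|a_1|\ge(2k)^{-1/2}$ and $\mathbb Ee^{\langle t,a\rangle}\le e^{\|t\|^2/2k}$. Applying the Donsker–Varadhan inequality to the posterior gives, for any observation $\mathcal T$,

$$
\mathbb E\big\|\mathbb E[a\mid\mathcal T]\big\|^2\le\frac2k\,I(a;\mathcal T). \tag{2}
$$

## Appendix B: Proofs

### B.1 Reduction to Smooth Solution Maps

Let $u^\tau$ be the convolution of $u$ with a smooth even probability density supported in the ball of radius $\tau\le1/4$. Let $\phi^\tau(x)=u^\tau(x)+b(\theta+\sigma x)$. Then $\|u^\tau\|\le D$, all derivatives of $u^\tau$ are bounded, and $u^\tau\to u$ almost everywhere as $\tau\to0$.

We prove Lemmas 1 and 2 for these maps, with $\mathbb E[x\,\mathcal L(\phi^\tau(x))]/\sigma$ in place of $\nabla F_\sigma$, and then let $\tau\to0$. Every expectation in the lemmas converges by dominated convergence. The bound on $\Pr(q_s<hW/2)$ passes to the limit by Fatou's lemma. The polynomial factors below do not depend on $\tau$. We drop the superscript until the end of Section B.3.

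Let $A$ be the Jacobian of $u$. Then $P=A+b\sigma I$, the Jacobian of $\phi$, is the Hessian of a smooth convex function. We record three estimates.

First, write $H(x)=\sup_{a\in U}\langle x,a\rangle$. For $\|y\|\le\tau$, we have $\langle x,u(x-y)\rangle\le H(x-y)+\tau D$ before convolution. Since $H$ is $D$-Lipschitz, averaging gives

$$
\langle x,u(x)\rangle\le H(x)+2\tau D. \tag{3}
$$

Second, the function $X\mapsto\operatorname{tr}X_-=\max_{0\preceq\Pi\preceq I}\operatorname{tr}(-\Pi X)$ is convex and order-reversing. The singular part of the Hessian of $\Psi$ is positive semidefinite, so condition 3 survives convolution. With (3), this gives

$$
\operatorname{tr}A_-\le\sigma r,\qquad \mathbb E\|A\|\le\mathbb E\operatorname{tr}|A|=\mathbb E\langle x,u\rangle+2\,\mathbb E\operatorname{tr}A_-\le w+2\sigma r+2\tau D. \tag{4}
$$

Third, let $R=1+\|x\|^2+\|\xi\|^2$, which is constant along the arc. Integration by parts in $x$ gives

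$$
\mathbb E[R^3\operatorname{tr}P]=b\sigma d\,\mathbb ER^3+\mathbb E\big[(R^3-6R^2)\langle x,u\rangle\big]\le\mathrm{poly}. \tag{5}
$$

Since $P\succeq0$ and $R\ge1$, a bound of the same form holds for lower powers of $R$, and with $\|P\|$ or $\|A\|$ in place of $\operatorname{tr}P$.

### B.2 Proof of Lemma 1

Let $v=\nabla\mathcal L(\phi(x))$. Integration by parts and symmetry of $P$ give $\mathbb E[x\mathcal L(\phi)]=\mathbb E[Av]+b\sigma\mathbb Ev$. By stationarity, it suffices to show

$$
\|n\,\mathbb EY_0-\mathbb E[Av]\|\le\mathrm{poly}\cdot\sqrt h .
$$

**Step 1: the integral along the curve.** Let

$$
Y^*=\int_0^h\operatorname{clip}\langle\xi_s,\nabla\mathcal L(\phi_s)\rangle\,\dot u_s\,ds .
$$

Then $n\,\mathbb EY^*=\mathbb E[\operatorname{clip}\langle\xi,v\rangle\,A\xi]$, which without clipping equals $\mathbb E[Av]$. Given $x$, clipping occurs with probability at most $2e^{-\ell}$. By Cauchy–Schwarz, its effect is at most

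$$
B\,\mathbb E\|A\|\,\big(2e^{-\ell}\,\mathbb E\|\xi\|^4\big)^{1/2}\le\mathrm{poly}\cdot h^2 .
$$

It remains to prove $\mathbb E\|Y^*-Y_0\|\le\mathrm{poly}\cdot h^{3/2}$.

**Step 2: comparison with the chord.** Put $\omega(\phi)=\operatorname{clip}\langle\xi_0,\nabla\mathcal L(\phi)\rangle$, which is $L\sqrt R$-Lipschitz. Let $\bar\omega$ be its average on the chord $[\phi_0,\phi_h]$, so that $Y_0=\bar\omega\,(u_h-u_0)$.

We have $\|\xi_s-\xi_0\|\le h\sqrt R$. Replacing $\xi_s$ by $\xi_0$ inside the clip therefore changes $Y^*$ by at most $Bh^2\,\mathbb E[R\|A\|]$ in expected norm. After this replacement, the difference from $Y_0$ is

$$
\int_0^h(\omega(\phi_s)-\bar\omega)\,\dot\phi_s\,ds-b\sigma\int_0^h(\omega(\phi_s)-\bar\omega)\,\xi_s\,ds. \tag{6}
$$

Every point of the chord is within distance $\int_0^h\|\dot\phi_{s'}\|\,ds'$ of $\phi_s$. So the second term has expected norm at most $\sigma Lh^2\,\mathbb E[R^{3/2}\operatorname{tr}P]$. By (5), both errors so far are at most $\mathrm{poly}\cdot h^2$.

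For the first term of (6), put $p_s=\phi_s-\phi_0$ and $\Lambda(s)=p_s\int_0^1\omega(\phi_0+tp_s)\,dt$. If $\omega$ is $C^1$, the identity $\omega(\phi_s)=\int_0^1\partial_t[t\,\omega(\phi_0+tp_s)]\,dt$ gives

$$
\Lambda'(s)-\omega(\phi_s)\dot p_s=(p_s\dot p_s^\top-\dot p_sp_s^\top)\int_0^1t\,\nabla\omega(\phi_0+tp_s)\,dt .
$$

The operator norm of $pq^\top-qp^\top$ is $\|p\wedge q\|:=(\|p\|^2\|q\|^2-\langle p,q\rangle^2)^{1/2}$. Since $\Lambda(0)=0$ and $\Lambda(h)=\bar\omega p_h$, the first term of (6) has norm at most

$$
L\sqrt R\int_0^h\|p_s\wedge\dot\phi_s\|\,ds. \tag{7}
$$

This bound extends to Lipschitz $\omega$ by uniform approximation.

**Step 3: the curve is nearly straight.** Fix $s\le h$ and shift time by $s$. We must bound $\mathbb E[\sqrt R\,\|p\wedge P\xi\|]$, where $p=\phi(x)-\phi(x_{-s})$ and $P=P(x)$. Write

$$
y=x-x_{-s},\qquad \bar P=\int_0^1P(x-ty)\,dt\succeq0,\qquad\text{so that}\quad p=\bar Py .
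$$

The bilinear form $\mathcal S(X,X')=\operatorname{tr}X\operatorname{tr}X'-\operatorname{tr}(XX')$ is nonnegative on positive semidefinite pairs, and hence monotone in each argument on that cone. Also, $Xzz^\top X\preceq(z^\top Xz)X$ for every $X\succeq0$ and vector $z$. Therefore

$$
\|p\wedge P\xi\|^2=\mathcal S(pp^\top,P\xi\xi^\top P)\le\langle p,y\rangle\,(\xi^\top P\xi)\,\mathcal S(\bar P,P).
$$

We have $\|y\|\le h\sqrt R$ and $\|p\|\le(2D+\sigma)\sqrt R$. Cauchy–Schwarz now gives

$$
\Big(\mathbb E\big[\sqrt R\,\|p\wedge P\xi\|\big]\Big)^2\le h\,(2D+\sigma)\,\mathbb E[R^3\operatorname{tr}P]\cdot\mathbb E\,\mathcal S(\bar P,P). \tag{8}
$$

To bound the last factor, fix $\xi$. Then $x-ty=\kappa_tx-t\xi\sin s$, where $\kappa_t=1-t(1-\cos s)\ge1/2$. Thus $\bar P-b\sigma I$ is the Jacobian in $x$ of

$$
\bar u(x)=\int_0^1\kappa_t^{-1}\,u(\kappa_tx-t\xi\sin s)\,dt,\qquad \|\bar u\|\le2D .
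$$

Because $P$ is a Hessian, the symmetric matrix $\Sigma=(\operatorname{tr}P)I-P$ satisfies $\sum_j\partial_j\Sigma_{ij}=0$. Hence

$$
\mathcal S(\bar P,P)=\operatorname{tr}(\Sigma\bar P)=b\sigma(d-1)\operatorname{tr}P+\operatorname{div}(\Sigma\bar u).
$$

Integrating by parts and using $\|\Sigma\|\le\operatorname{tr}P$, we obtain

$$
\mathbb E\,\mathcal S(\bar P,P)\le\sigma d\,\mathbb E\operatorname{tr}P+2D\,\mathbb E[\sqrt R\operatorname{tr}P]\le\mathrm{poly}.
$$

By (5) and (8), the expectation of (7) is at most $\mathrm{poly}\cdot h^{3/2}$. ∎

### B.3 Proof of Lemma 2

By stationarity, it suffices to treat the first cell. Let $A_s=A(x_s)$ and

$$
Z_s=\langle x_s,u_s\rangle+2\,\xi_s^\top(A_s)_-\,\xi_s,\qquad \bar Z=\frac1h\int_0^hZ_s\,ds .
$$

Since $\dot C_s=\xi_s^\top A_s\xi_s-\langle x_s,u_s\rangle+W$, we have

$$
q_0=\int_0^h\xi_s^\top|A_s|\,\xi_s\,ds+h(W-\bar Z). \tag{9}
$$

By (3), Gaussian concentration and $w\ge D$, we have $\mathbb Ee^{\langle x,u\rangle/w}\le e^{1+1/2+2\tau}<8$. If $r=0$, then $A_-=0$. Otherwise, condition on $x$ and let $a_i$ be the eigenvalues of $A_-/(4\sigma r)$. Their sum is at most $1/4$, so

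$$
\mathbb E\big[e^{\xi^\top A_-\xi/(4\sigma r)}\mid x\big]=\prod_i(1-2a_i)^{-1/2}\le\sqrt2 .
$$

Convexity of the exponential gives $\mathbb Ee^{\bar Z/(w+8\sigma r)}\le8$. Since $W/2\ge(w+8\sigma r)\ell$, it follows that $\Pr(\bar Z>W/2)\le8n^{-4}$. With (9), this proves the first claim.

For the second claim, use $\|A\xi\|^2\le\|A\|\,\xi^\top|A|\xi$ and Cauchy–Schwarz. On the event $\bar Z\le W/2$,

$$
\|u_h-u_0\|^2\le\int_0^h\|A_s\|\,ds\cdot\int_0^h\xi_s^\top|A_s|\xi_s\,ds\le q_0\int_0^h\|A_s\|\,ds .
$$

By (4), this event contributes at most $h(w+2\sigma r+2\tau D)$ to the expectation. Its complement contributes at most $8n^{-4}\cdot8D^2/(hW)\le hD$, because $W\ge64D$. As $\tau\to0$, the total is at most $2h\sigma\nu$. ∎

### B.4 Proof of Theorem 1

**Exact solves.** Let $\mathcal E$ be the event that $Q\le2W$ and $q_s\ge hW/2$ at all grid points. It depends only on $(x,\xi)$. Given $x_s$, the variable $\langle\xi_s,u_s\rangle$ is centered Gaussian with variance at most $D^2$. Thus $\Pr(Q>2W)\le2e^{-W^2/8D^2}\le n^{-4}$, and Lemma 2 gives $\Pr(\mathcal E^c)\le9n^{-3}$.

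Let $g'$ be the second term of $g$, and put $B'=B\sqrt{2\ell}$. We always have

$$
\|g'\|\le8nB'D/\sigma,\qquad \Big\|\sum_sY_s\Big\|\le2nB'D .
$$

On $\mathcal E$, bisection selects the cell $s$ with probability $q_s/Q$ and gives it weight $Q/q_s$. So $\mathbb E[g'\mid x,\xi]=\sigma^{-1}\sum_sY_s$ on $\mathcal E$. By Lemma 1, the bias is at most

$$
\mathrm{poly}\cdot n^{-1/2}+90B'D/(\sigma n^2),
$$

which is at most $\epsilon/4$ when $c_0$ is large. By Lemma 2 and $D/\sigma\le\nu$,

$$
\mathbb E\|g'\|^2\le\frac{B'^2}{\sigma^2}\cdot2W\cdot2\sigma\nu+9n^{-3}\Big(\frac{8nB'D}\sigma\Big)^2=O(B^2\nu^2\ell^2).
$$

**Solves accurate in distance.** Let $\tilde g$ be the output when each solve has error at most $\delta=n^{-7}\le D$. Couple it with $g$ by using the same $x,\xi,\alpha,t$.

Each $C_m$, and the level $C_0+\alpha Q$, changes by at most $\delta\sqrt R$. The two bisections therefore agree unless the exact level is within $2\delta\sqrt R$ of some exact $C_m$. On $\mathcal E$ we have $Q\ge W/2$, so this has conditional probability at most $8n\delta\sqrt R/W$.

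If the bisections agree, then $\|g-\tilde g\|\le\mathrm{poly}\cdot n^3\delta\sqrt R$. Indeed, the weight in step 5 is at most $4n$ and is $O(n^2/W)$-Lipschitz in $(Q,q_s)$. The clipped factor changes by at most $L\delta\sqrt R$, the last factor by at most $2\delta$, and the first term of $g$ by at most $L\delta$.

In all cases, both outputs have norm at most $B+16nB'D/\sigma$. Hence

$$
\mathbb E\|g-\tilde g\|^2\le\mathrm{poly}\cdot(n^{-1}\log n+n^6\delta).
$$

For large $c_0$, this is at most $\min\{\epsilon^2/16,B^2\}$. So $\tilde g$ satisfies both bounds of the theorem.

**Solves accurate in value.** A point $p$ within $\lambda\zeta^2$ of the optimal value at $\theta'$ satisfies $\Psi(\theta'')\ge\Psi(\theta')+\langle p,\theta''-\theta'\rangle-\zeta^2$ for all $\theta''$. Taking $\theta''=\theta'\pm\zeta e_i$ and using convexity gives, for each coordinate $i$,

$$
[\mathcal Alg^\star(\theta'-\zeta e_i)]_i-\zeta\ \le\ p_i\ \le\ [\mathcal Alg^\star(\theta'+\zeta e_i)]_i+\zeta .
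$$

The exact minimizer lies in the same intervals. By condition 1, the Gaussian smoothing of $[\mathcal Alg^\star]_i$ has $i$-th partial derivative at most $1+D/\sigma$. So for $\theta'=\theta+\sigma x_s$, each interval has expected length at most $2\zeta(2+D/\sigma)$.

Take $\zeta=n^{-11}$. By Markov's inequality and a union bound, all admissible answers at all $n+1$ points of the grid are $n^{-7}$-accurate, except with probability $\mathrm{poly}\cdot n^{-3}$. We project the computed $u_s$ onto the ball of radius $D$ and adjust $\phi_s$ to match. This does not increase the error, and it keeps the output bounded on the exceptional event. Adding that event to $\mathcal E^c$ leaves the preceding estimate unchanged.

Finally, the average of $\lceil2V/\epsilon^2\rceil$ independent runs has mean square error at most $\epsilon^2/4+\epsilon^2/2$. ∎

### B.5 Proof of Corollary 1

Each task objective differs from $\mathcal L(b\theta)$ by a function bounded by $BD$. The Gaussian smoothing of such a function has Hessian norm at most $BD\,\mathbb E|x_1^2-1|/\sigma^2\le BD/\sigma^2$, where $x_1$ here denotes a standard normal coordinate. Thus $F_\sigma$ is $L_F$-smooth. With step size $\eta$, Theorem 1 gives

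$$
\mathbb EF_\sigma(\theta_{t+1})\le\mathbb EF_\sigma(\theta_t)-\frac\eta2\,\mathbb E\|\nabla F_\sigma(\theta_t)\|^2+\frac{\eta\epsilon^2}8+\frac{L_F\eta^2V}2 .
$$

Summing over $t<T$, the average squared gradient is at most $2\Delta/(\eta T)+\epsilon^2/2\le\epsilon^2$. ∎

### B.6 Proof of Theorem 2

The losses will depend only on the first $k$ coordinates, so we describe them on $\mathbb R^k$. Below, $\kappa_1,\kappa_2,\kappa_3\in(0,1]$ are universal constants and $k$ is large.

**The tasks.** Fix unit vectors $c_0,\dots,c_N$ with pairwise distances at least 1, where $N=\lceil e^{k/32}\rceil$. They exist because two uniform unit vectors have inner product above $1/2$ with probability at most $e^{-k/8}$.

Let $\chi$ be smooth and nondecreasing, equal to $-1$ near 0 and to 0 on $[1/4,\infty)$. Let $\chi_1$ be smooth with values in $[0,1]$, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. For $y,z\in\{\pm1\}^N$, put $S=\{0\}\cup\{j:z_j=1\}$, $y_0=0$, and

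$$
\hat{\mathcal L}(\phi)=\min_{j\in S}\chi(\|\phi-c_j\|),\qquad \mathcal L(\phi)=\beta\sum_{j=1}^Ny_j\,\chi_1(\|\phi-c_j\|).
$$

The wells do not overlap, so the minimum is also a sum, and both losses have the stated smoothness. A small universal $\beta$ gives $B=L=1$. Since $-1\le\hat{\mathcal L}\le0$, every displacement has norm at most $\sqrt2$. Assumption 1 holds with $w=\sqrt{2k}$ and $r=k$, so $\nu\le2\sqrt k/\sigma$.

Draw $a$ uniformly from the unit sphere. Given $a$, draw the pairs $(y_j,z_j)$ independently, with probabilities

$$
\tfrac14\big(1+\eta\,y_jz_j\operatorname{sign}\langle a,c_j\rangle\big).
$$

The parameter $\eta\le1/2$ is chosen below. Each of $y$ and $z$ is uniform and independent of $a$.

**The meta-gradient.** The optimal value of a single well at $\theta'$ is nondecreasing in $\|\theta'-c_j\|$, as one sees by scaling $\phi$ and $\theta'$ toward $c_j$. Thus the nearest well in $S$ is optimal. If $\|\theta'\|\le0.1$, its value is at most $-1+1.1^2/2<0$, so its minimizer lies within $1/4$ of $c_j$.

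Let $j(x)$ maximize $\langle x,c_j\rangle$ over $S$. We have shown that $F(\sigma x)=\beta y_{j(x)}$ for almost every $x$ with $\|x\|\le2\sqrt k$. The remaining $x$ have probability at most $e^{-k/2}$. Define

$$
m_j=\mathbb E_x[x\,\mathbf 1\{j(x)=j\}],\qquad \gamma=\sum_{j\in S}y_jm_j .
$$

Since $\|\mathbb E[xf(x)]\|^2\le\mathbb Ef^2$ for any $f$,

$$
\|\sigma\nabla F_\sigma(0)/\beta-\gamma\|\le2e^{-k/4}. \tag{10}
$$

**The meta-gradient is correlated with $a$.** With probability at least $1-e^{-N/8}$, we have $|S|\ge N/4$. On this event, Sudakov's inequality gives $\mu_S:=\mathbb E_x\max_{j\in S}\langle x,c_j\rangle\ge\kappa_1\sqrt k$. In all cases $\mu_S\ge0$.

For $j\in S\setminus\{0\}$, we have $\mathbb E[y_j\mid a,z]=\eta\operatorname{sign}\langle a,c_j\rangle$. Also $\mathbb E[a\operatorname{sign}\langle a,c_j\rangle]=c_j\,\mathbb E|a_1|$. The cell of $c_0$ contributes at most 1 to $\mu_S$, so

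$$
\mathbb E\langle\gamma,a\rangle\ge\eta\,\mathbb E|a_1|\,(\mathbb E\mu_S-1)\ge\kappa_2\eta. \tag{11}
$$

Let $\pi_j=\Pr_x(j(x)=j)$. If $j(x)=j$, then either $\langle x,c_j\rangle\ge\mu_S/2$ or the maximum is below $\mu_S/2$. When $|S|\ge N/4$, Gaussian concentration therefore gives $\pi_j\le2e^{-\kappa_1^2k/8}$. Hölder's inequality gives $\|m_j\|^2\le\sqrt3\,\pi_j^{3/2}$. Given $(a,z)$, the $y_j$ are independent and $\|\mathbb E[\gamma\mid a,z]\|\le\eta$. Hence

$$
\mathbb E\|\gamma\|^2\le\eta^2+\sqrt3\,\mathbb E\max_j\pi_j^{1/2}\le\eta^2+e^{-\kappa_3k}. \tag{12}
$$

Set $\eta=4\sigma\epsilon/(\kappa_2\beta)$. For small $c$, the hypotheses ensure that $\eta\le1/2$, $e^{-\kappa_3k}\le\eta^2$ and $2e^{-k/4}\le\sigma\epsilon/\beta$.

Let $\hat\gamma$ be the algorithm's output multiplied by $\sigma/\beta$. By (10), its root mean square distance from $\gamma$ is at most $\kappa_2\eta/2$. Then (11) and (12) give

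$$
\mathbb E\langle\hat\gamma,a\rangle\ge\kappa_2\eta/2,\qquad \mathbb E\|\hat\gamma\|^2\le4\eta^2. \tag{13}
$$

**Each query reveals little.** Give the algorithm $y$, which determines $\mathcal L$. We answer its queries by reading bits of $z$.

A derivative query needs at most one bit. For a minimization query, order the indices $j$ by the value $\min_\phi[\chi(\|\phi-c_j\|)+\varphi(\phi)]$, which does not depend on $z$. Scan them until one belongs to $S$, and return a fixed minimizer for that index. This is a valid answer. Given $a$, $y$ and the past, each unread bit equals 1 with probability at least $1/4$. So a query reads at most four new bits in expectation.

Let $\mathcal T$ consist of $y$, the algorithm's random seed, and the bits read during its $T$ queries. Given $a$ and the past, each new bit has divergence at most $\eta^2$ from a fair coin. The chain rule for divergence gives $I(a;\mathcal T)\le4\eta^2T$. Since $\hat\gamma$ is a function of $\mathcal T$, (13), Cauchy–Schwarz and (2) give

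$$
\frac{\kappa_2^2}{16}\le\mathbb E\big\|\mathbb E[a\mid\mathcal T]\big\|^2\le\frac{8\eta^2T}k .
$$

Therefore $T=\Omega(k/\eta^2)=\Omega(k/(\sigma\epsilon)^2)$. ∎

**Convex basins and finite sets.** For minimization queries, the argument uses only two properties of $\chi$: it is nondecreasing, and the single-well minimizer lies within $1/4$ of $c_j$ when $\|\theta'\|\le0.1$. Both hold for $\chi(\rho)=2\sqrt{\rho^2+1/100}$, since $\chi'(1/4)>1.1$. This gives at most $N+1$ convex, 2-Lipschitz basins with $r\le k$. Both also hold when $\chi(0)=0$ and $\chi=+\infty$ elsewhere, which for $d=k$ gives a finite search space. Since $\log N=\Theta(k)$, each of these classes requires $\Omega(\log N/(\sigma\epsilon)^2)$ solves in the parameter range of Theorem 2.
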